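# IOM(q) for Nearly Symmetric Linear Systems: A Sharp Convergence Threshold for Normal Matrices and Breakdown for Nonnormal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incomplete orthogonalization method IOM(q), $q\ge2$, reduces to the conjugate gradient method when $A$ is Hermitian positive definite, and it is expected to converge when $A$ is nearly so. We examine this expectation for the unrestarted method in exact arithmetic. Let the Hermitian part of $A$ have its eigenvalues in $[1,\kappa]$, and put $\kappa_q=\cot^2\frac{\pi}{2(q+1)}$ for odd $q$ and $\kappa_q=\csc^2\frac{\pi}{2(q+1)}$ for even $q$. If $\kappa<\kappa_q$, $A$ is normal, and $\|A-A^H\|$ is below an explicit bound independent of the order of $A$ and of the number of steps, then all iterates exist and converge geometrically. Nothing is assumed about the basis, and normality is not needed for $q=2$. If $\kappa>\kappa_q$, there are real normal matrices with arbitrarily small $\|A-A^H\|$ on which IOM(q) diverges geometrically for an open set of initial residuals. Thus the shortest truncation length that is safe for nearly symmetric normal matrices is $\frac\pi2\sqrt\kappa+O(1)$. Without normality no length is safe at $\kappa=50$: for every $q\ge7$ there are matrices arbitrarily close to symmetric for which an iterate does not exist or has an arbitrarily large residual.

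**Key words.** nearly symmetric, Krylov subspace, IOM(q), ORTHORES(q), truncated Arnoldi process, normal matrix, convergence, divergence

**AMS subject classifications.** 65F10

## 1 Introduction

We are concerned with a large nonsingular system

$$Ax=b,\qquad A\in\mathbb C^{N\times N}. \tag{1}$$

Except for special matrices, an orthonormal Krylov basis cannot be built by a short recurrence [6]. Saad's method IOM(q) [14] therefore orthogonalizes each new vector against only its $q$ predecessors. It is equivalent to ORTHORES(q) of Young and Jea [19]; see [15]. The same truncated process underlies DQGMRES [16] and the recent sketched Krylov methods [11, 13].

Saad [15] expected convergence for sufficiently large $q$. Jia [9] bounded the loss of orthogonality in terms of $\|A-A^H\|$ and showed that IOM(q) behaves like the full orthogonalization method while its basis is well conditioned. He also showed that the basis may be ill conditioned for a nearly symmetric matrix, and he raised the problem of choosing $q$. His residual bounds involve the computed basis, as do the later ones in [16, 17]. The theory of perturbed Lanczos recurrences [8, 12] needs no such information, but the perturbation it admits shrinks with the number of steps.

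Bounds valid for all steps are known for ORTHOMIN(q) [4, 5] and for inexact conjugate gradients [7]. They rest on a local minimization property that IOM(q) lacks. To our knowledge, the literature does not decide whether IOM(q), with $q$ fixed, converges on all matrices sufficiently close to Hermitian positive definite ones of a given condition number.

We devote this paper to that question. For $\kappa>1$, let $\mathcal A(\kappa,\varepsilon)$ be the set of matrices, of any order, with

$$I\le \tfrac12(A+A^H)\le\kappa I,\qquad \|A-A^H\|\le\varepsilon .$$

Put

$$\kappa_q=\cot^2\frac{\pi}{2(q+1)}\quad(q\text{ odd}),\qquad \kappa_q=\csc^2\frac{\pi}{2(q+1)}\quad(q\text{ even}). \tag{2}$$

We present three main results, all for the unrestarted method in exact arithmetic. The first is that for $\kappa<\kappa_q$ and small $\varepsilon$, IOM(q) converges geometrically on all normal matrices in $\mathcal A(\kappa,\varepsilon)$, and on the whole class if $q=2$. The second is that this threshold is exact: for $\kappa>\kappa_q$ and every $\varepsilon>0$, the class contains a real normal matrix on which IOM(q) diverges geometrically. In particular, IOM(2) can diverge under an arbitrarily small unsymmetry as soon as $\kappa>4$. The third is that without normality a large $q$ gives no guarantee: for every $q\ge7$ and $\varepsilon>0$, an iterate can fail to exist on $\mathcal A(50,\varepsilon)$.

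Section 2 recalls the method. Sections 3, 4 and 5 prove the three results. Section 6 discusses the choice of $q$, and Section 7 contains concluding remarks.

## 2 IOM(q) and its basis polynomials

Throughout, $q\ge2$, the norm is the 2-norm, and $r^{(0)}=b-Ax^{(0)}\ne0$. Vectors and matrix entries with a nonpositive index are zero.

**Algorithm 1.** IOM(q)

1. Set $v_1=r^{(0)}/\|r^{(0)}\|$.
2. For $k=1,2,\ldots$ compute
$$h_{jk}=v_j^HAv_k\ \ (k-q<j\le k),\qquad w=Av_k-\sum_{j=k-q+1}^{k}h_{jk}v_j,$$
and set $h_{k+1,k}=\|w\|$, $v_{k+1}=w/h_{k+1,k}$.
3. Let $V_m=(v_1,\ldots,v_m)$, and let $H_m$ be the $m\times m$ banded Hessenberg matrix of these coefficients. If $H_m$ is nonsingular, set $x^{(m)}=x^{(0)}+\|r^{(0)}\|V_mH_m^{-1}e_1$.

If $w=0$, the process *terminates*, and we set all later vectors and coefficients equal to zero. Until then, any $q+1$ consecutive vectors are orthonormal. Hence

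$$h_{jk}=v_j^HAv_k\qquad\text{for } k-q+1\le j\le k+1 . \tag{3}$$

The residual $r^{(m)}=b-Ax^{(m)}$ satisfies [9, 14]

$$\|r^{(m)}\|=h_{m+1,m}\,|e_m^HH_m^{-1}e_1|\,\|r^{(0)}\|. \tag{4}$$

Before termination we have $v_k=p_k(A)v_1$, where $p_1=1$ and

$$h_{k+1,k}\,p_{k+1}(\lambda)=(\lambda-h_{kk})p_k(\lambda)-\sum_{j=1}^{q-1}h_{k-j,k}\,p_{k-j}(\lambda). \tag{5}$$

Since $p_{m+1}(\lambda)=\det(\lambda I-H_m)/\prod_{k\le m}h_{k+1,k}$, the iterate $x^{(m)}$ exists exactly when $p_{m+1}(0)\neq0$, and then

$$\|r^{(m)}\|=\|r^{(0)}\|/|p_{m+1}(0)| . \tag{6}$$

A shift or a positive scaling of $A$ leaves the vectors $v_k$ unchanged and acts on $H_m$ in the same way as on $A$.

## 3 Basic properties and convergence analysis

For a Hermitian matrix, $H_m$ is tridiagonal. We first need a bound on the remaining entries that does not deteriorate with $m$. Define $\Phi_0=0$ and

$$\Phi_k=h_{k+1,k}^2-\sum_{j\le k<l}|h_{jl}|^2,\qquad d_k=\Big\|A^Hv_k-\sum_{l=k-1}^{k+q-1}\bar h_{kl}v_l\Big\| .$$

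**Lemma 1.** *If $A$ is normal, then $\Phi_k-\Phi_{k-1}=d_k^2$. In particular, $\Phi_k$ is nonnegative and nondecreasing.*

*Proof.* By (3) and the orthogonality of $q+1$ consecutive vectors,

$$\|Av_k\|^2=\sum_j|h_{jk}|^2,\qquad \|A^Hv_k\|^2=\sum_l|h_{kl}|^2+d_k^2 .$$

The left sides agree because $A$ is normal. The column sum minus the row sum is $\Phi_k-\Phi_{k-1}$. $\square$

The lemma is an analogue of the monotonicity found by Akaike [1] for steepest descent and by Vecharynski and Langou [18] for restarted GMRES.

From now on, $n=q+1$ and $c=\cos(\pi/n)$. Put

$$\chi_q(\kappa)=\frac{c\kappa+c}{\kappa-1}\quad(q\text{ odd}),\qquad \chi_q(\kappa)=\frac{c\kappa+1}{\kappa-1}\quad(q\text{ even}). \tag{7}$$

This function is decreasing, and $\chi_q(\kappa_q)=1$. For $\kappa\le\kappa_q$, let

$$\rho_q(\kappa)=\chi_q(\kappa)-\sqrt{\chi_q(\kappa)^2-1}.$$

Replacing $c$ by 1 gives the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

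**Theorem 1.** *Let $1<\kappa<\kappa'<\kappa_q$, with $\kappa'\ge\kappa_q/2$ if $q$ is even. Put $\chi=\chi_q(\kappa')$, $\rho=\rho_q(\kappa')<1$ and $\mu=(\kappa'-\kappa)/(\kappa'-1)$. Suppose that $\varepsilon\le1$ and*

$$\varepsilon\sqrt{\chi^2-1}+4(q-2)\frac{\kappa'+1}{\kappa'-1}\sqrt{\kappa\varepsilon}\le\frac\mu2 . \tag{8}$$

*Let $A\in\mathcal A(\kappa,\varepsilon)$, and assume that $A$ is normal if $q\ge3$. Then, for every $r^{(0)}$ and every step $m$ that the process performs, $H_m$ is nonsingular and*

$$\|r^{(m)}\|\le\frac\kappa\mu\,\rho^{m-1}\|r^{(0)}\| . \tag{9}$$

*Proof.* Write $A=S+W$ with $S$ Hermitian and $W$ skew-Hermitian. Put $s_{jk}=v_j^HSv_k$ and $w_{jk}=v_j^HWv_k$. Then $|w_{jk}|\le\varepsilon/2$ and $|s_{k+1,k}|\le(\kappa-1)/2$, and

$$h_{k+1,k}=s_{k+1,k}+w_{k+1,k},\qquad \bar h_{k,k+1}=s_{k+1,k}-w_{k+1,k}. \tag{10}$$

For $2\le l-j\le q-1$, the inequality $\Phi_j\ge0$ gives

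$$|h_{jl}|^2\le h_{j+1,j}^2-|h_{j,j+1}|^2\le\kappa\varepsilon,\qquad\text{and hence}\qquad |s_{jl}|\le\tfrac32\sqrt{\kappa\varepsilon}. \tag{11}$$

This is the only use of normality, and for $q=2$ there are no such pairs $j,l$.

For a real vector $g=(g_0,\ldots,g_q)$, let $R_d(g)=\sum_jg_jg_{j+d}$. Given $y\in\mathbb C^m$, extended by zeros, form $u_i=\sum_{j=0}^qg_jy_{i+j}v_{i+j}$ for every integer $i$. Each $u_i$ involves only orthonormal vectors, so

$$\sum_i\|u_i\|^2=R_0(g)\|y\|^2,\qquad \sum_iu_i^HSu_i=\sum_{j,k}R_{|j-k|}(g)\,\bar y_js_{jk}y_k . \tag{12}$$

We use two such vectors, $g$ and $g'$. Take $g_j=\sin(\pi(j+t)/n)$ with $0\le t\le\frac12$. Then

$$R_0(g)=\frac n2,\qquad R_1(g)=\frac{nc}2+g_0g_q,\qquad R_q(g)=g_0g_q .$$

For odd $q$, choose $t=0$ and $g_j'=(-1)^jg_j/\sqrt{\kappa'}$. For even $q$, the product $g_0g_q$ runs from $0$ to $1/\kappa_q$ as $t$ runs from $0$ to $\frac12$. Choose $t$ so that it equals $1/(2\kappa')$, and take $g_j'=(-1)^j/\sqrt{2\kappa'}$. In both cases the differences $R_d=R_d(g)-R_d(g')$ satisfy

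$$R_0=\frac n2\Big(1-\frac1{\kappa'}\Big),\qquad R_1=\chi R_0,\qquad R_q=0,\qquad |R_d|\le\frac{\kappa'+1}{\kappa'-1}R_0 .$$

Apply $S\ge I$ in (12) for $g$ and $S\le\kappa I$ in (12) for $g'$, and subtract. It follows that the $m\times m$ matrix $M$ with entries $R_{|j-k|}s_{jk}/R_0$ satisfies $M\ge\mu I$. The entries $s_{k+q,k}$, which (11) does not control, have cancelled.

Now let $D=\operatorname{diag}(\rho^{-k})$, and compare $M$ with the Hermitian part of $DH_mD^{-1}$. The diagonals agree. By (10), the $(k+1,k)$ entry of the Hermitian part is

$$\chi s_{k+1,k}+\sqrt{\chi^2-1}\,w_{k+1,k}.$$

By (11), the entries of the two matrices on each of the other $2(q-2)$ diagonals differ by at most $2\frac{\kappa'+1}{\kappa'-1}\sqrt{\kappa\varepsilon}$. The norm of the difference is therefore at most the left side of (8).

Thus the Hermitian part of $DH_mD^{-1}$ is at least $\frac\mu2I$. So $H_m$ is nonsingular, and

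$$|e_m^HH_m^{-1}e_1|=\rho^{m-1}|e_m^H(DH_mD^{-1})^{-1}e_1|\le2\rho^{m-1}/\mu .$$

Since $h_{m+1,m}\le\kappa/2$ by (10), relation (4) gives (9). $\square$

**Remarks.**

1. The vectors $v_1,\ldots,v_m$ may be arbitrarily ill conditioned, or even linearly dependent.
2. Identity (12) is a discrete form of IMS localization [3], and the weight $D$ is the device of Combes and Thomas [2]. The exact constant comes from the choice of $g$ and $g'$.
3. The quasi-residual norm of DQGMRES is at most $\|r^{(m)}\|$, and $\|V_{m+1}\|\le\sqrt{m+1}$. Hence (9) holds for that method with an extra factor $\sqrt{m+1}$.

## 4 Sharpness and divergence

We now construct normal matrices on which IOM(q) turns into the Chebyshev iteration [10] for a thin ellipse that is considerably longer than the spectrum. The process is led there through a chain of nested ellipses, starting from a small circle.

Fix $0<\varphi<\pi/n$, and put

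$$z_j=e^{i\theta_j},\qquad\theta_j=\pi+\frac{(2j+1)\pi}n+\varphi,\qquad 0\le j\le q .$$

The $2n$ points $z_j,\bar z_j$ are distinct, and $\sum_jz_j^l=0$ for $1\le l\le q$. Define $\alpha$ and $a_1>0$ by

$$\alpha+a_1\min_j\cos\theta_j=1,\qquad \alpha+a_1\max_j\cos\theta_j=\kappa .$$

As $\varphi\to0$, the minimum tends to $-c$. The maximum tends to $c$ for odd $q$ and to 1 for even $q$. Therefore

$$\alpha/a_1\to\chi_q(\kappa)\qquad(\varphi\to0). \tag{13}$$

Fix $0<b_1<\min(a_1,\varepsilon/2)$, put $a_0=b_0=b_1/2$, and define $a_s,b_s$ for $0\le s\le1$ by linear interpolation. Let $E_s$ be the filled ellipse with center $\alpha$, real semi-axis $a_s$ and imaginary semi-axis $b_s$. These ellipses are strictly nested. Put

$$\beta_s=\frac{a_s+b_s}2,\qquad\gamma_s=\frac{a_s-b_s}2,\qquad\lambda_j(s)=\alpha+a_s\cos\theta_j+ib_s\sin\theta_j\in\partial E_s .$$

Every normal matrix whose eigenvalues are among the $\lambda_j(s)$ and their conjugates belongs to $\mathcal A(\kappa,\varepsilon)$.

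In the lemmas below, the constants $C$ and the meaning of "small" depend only on $q,\kappa,\varphi,b_1$. They do not depend on $s$, the matrix or the starting vector.

We say that column $k$ of $H=(h_{jk})$ is *$\eta$-close to $E_s$* if $h_{k+1,k},h_{kk},h_{k-1,k}$ are within $\eta$ of $\beta_s,\alpha,\gamma_s$ and its other entries have modulus at most $\eta$. For $\eta=0$, the characteristic roots of (5) are zeros together with the two roots of

$$\beta_sz^2+(\alpha-\lambda)z+\gamma_s=0 . \tag{14}$$

Both roots lie in the open unit disc when $\lambda$ is interior to $E_s$. On $\partial E_s$ their moduli are 1 and $\gamma_s/\beta_s<1$. Near $\partial E_s$ we denote the larger root by $\zeta_s(\lambda)$.

We shall use the following standard fact.

**(F)** *If both roots of (14) have modulus less than $\varrho$, and all late columns are $\eta$-close to $E_s$ with $\eta$ small enough, then $p_k(\lambda)=O(\varrho^k)$. For fixed $\varrho$, one $\eta$ serves for any compact set of such pairs $(s,\lambda)$.*

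Indeed, the companion matrix of the constant recurrence has norm less than $\varrho$ in a suitable operator norm, and so have all nearby matrices.

If $A$ is normal with spectrum in $E_s$, then

$$A=\alpha I+\beta_sU+\gamma_sU^H,\qquad U=\frac{\beta_s(A-\alpha I)-\gamma_s(A^H-\alpha I)}{a_sb_s}, \tag{15}$$

where $U$ is normal and $\|U\|\le1$. The number $a_sb_s=\beta_s^2-\gamma_s^2$ is the area of $E_s$ divided by $\pi$. The next lemma says that the process is trapped once $\Phi_k$ comes near this number.

**Lemma 2.** *Let $A$ be normal with spectrum in $E_s$. Then $\Phi_k\le a_sb_s$ for all $k$. If $\Phi_T\ge(1-\eta^2)a_sb_s$ with $0\le\eta<\frac12$, then the process never terminates,*

$$\|Uv_k-v_{k+1}\|\le2\eta,\qquad\|U^Hv_{k+1}-v_k\|\le2\eta\qquad(k\ge T), \tag{16}$$

*and all columns $k>T$ are $2a_s\eta$-close to $E_s$.*

*Proof.* Put $u=v_{k+1}^HUv_k$ and $u'=v_k^HUv_{k+1}$. Then $h_{k+1,k}=\beta_su+\gamma_s\bar u'$ and $h_{k,k+1}=\beta_su'+\gamma_s\bar u$. Hence

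$$\Phi_k\le h_{k+1,k}^2-|h_{k,k+1}|^2=a_sb_s(|u|^2-|u'|^2)\le a_sb_s .$$

For $k\ge T$, Lemma 1 gives $\Phi_k\ge\Phi_T>0$. This excludes termination, and it gives $|u|^2\ge1-\eta^2$ and $|u'|\le\eta$.

Since $h_{k+1,k}>0$, the number $u$ lies within $\eta$ of the positive real axis. Thus $\operatorname{Re}u\ge1-2\eta^2$. Both squared norms in (16) are at most $2-2\operatorname{Re}u$, which proves (16). The last assertion follows from (15) and (16). $\square$

**Lemma 3.** *In the situation of Lemma 2, let $A$ and $v_1$ be real. Suppose that $(U^HU-I)v_k\to0$ and that, for large $k$, the smallest singular value of $(v_{k-q},\ldots,v_{k+q})$ is at least $\sigma>0$. If $\eta$ is small, depending also on $\sigma$, then $\Phi_k\to a_sb_s$.*

*Proof.* Let $V=(v_1,v_2,\ldots)$, and let $Z$ be the infinite shift matrix, $Ze_k=e_{k+1}$. Since $\beta_s>\gamma_s\ge0$, there is a unique real matrix $\Delta$ with

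$$H=\alpha I+\beta_s(Z+\Delta)+\gamma_s(Z+\Delta)^H .$$

We have $\Delta_{jk}=0$ for $|j-k|\ge q$. By Lemma 2, $\delta=\limsup_k\max_j|\Delta_{jk}|$ is at most $C\eta$.

Write $X\approx Y$ if the columns of $X-Y$ tend to zero. We have $AV=VH$. Since $\Phi_k$ is bounded, Lemma 1 gives $d_k\to0$, that is, $A^HV\approx VH^H$. By (15), $UV\approx V(Z+\Delta)$ and $U^HV\approx V(Z+\Delta)^H$. Therefore

$$V\approx U^HUV\approx V(I+Z^H\Delta+\Delta^HZ+\Delta^H\Delta).$$

Column $k$ of $Z^H\Delta+\Delta^HZ$ is supported in rows $k-q,\ldots,k+q$. The singular value bound thus yields

$$\Delta_{j+1,k}+\Delta_{k+1,j}=O(\delta^2)+o(1)\qquad(j,k\to\infty). \tag{17}$$

For $i\ge k+2$ we have $0=h_{ik}=\beta_s\Delta_{ik}+\gamma_s\Delta_{ki}$. So (17) gives

$$\beta_s\Delta_{ik}=\gamma_s\Delta_{i+1,k-1}+O(\delta^2)+o(1).$$

Iterating this at most $q$ times takes us out of the band. Hence $\Delta_{ik}=O(\delta^2)+o(1)$ for $i\ge k+2$. By (17) the same holds for $i\le k$ and, taking $j=k$, for $i=k+1$. Thus $\delta=O(\delta^2)$, which forces $\delta=0$ when $\eta$ is small. It follows that $\Phi_k\to\beta_s^2-\gamma_s^2$. $\square$

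The next lemma is a Poincaré–Perron type statement with analytic dependence on $\lambda$.

**Lemma 4.** *There are $r>0$ and $\tau<1$ with the following property. Let $\mathcal D$ be a disc of radius $r$ centered on $\partial E_s$. Let $T>q$, and suppose that all columns $k\ge T$ are $\eta$-close to $E_s$, with $\eta$ small. Then there are analytic functions $\psi_k$ and $\ell$ on $\mathcal D$ with $|\psi_k-\zeta_s|\le C\eta$ such that, with $P_k=\psi_T\cdots\psi_{k-1}$,*

$$\frac{p_k}{P_k}=\ell+O(\tau^k)\quad(k\to\infty),\qquad|\ell-p_T|\le C\max_{T-q<k<T}|p_{k+1}-\zeta_sp_k| . \tag{18}$$

*Proof.* Choose $r$ so that $\zeta_s$ is analytic on every such disc and satisfies $|\zeta_s|\ge\frac12$ and $|\gamma_s/(\beta_s\zeta_s^2)|\le\tau_0<1$ there. Put $\tau_1=(1+\tau_0)/2$. Set $\psi_k=\zeta_s$ for $k<T$, and for $k\ge T$ define

$$h_{k+1,k}\psi_k=\lambda-h_{kk}-\sum_{j=1}^{q-1}\frac{h_{k-j,k}}{\psi_{k-1}\cdots\psi_{k-j}} . \tag{19}$$

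Compare this with $\beta_s\zeta_s=\lambda-\alpha-\gamma_s/\zeta_s$. While the preceding $\psi_j$ stay near $\zeta_s$, we obtain

$$|\psi_k-\zeta_s|\le\tau_1|\psi_{k-1}-\zeta_s|+C\eta .$$

By induction, $|\psi_k-\zeta_s|\le C\eta/(1-\tau_1)$ for all $k$.

Put $P_k=\zeta_s^{k-T}$ for $k\le T$, and let $y_k=p_k/P_k$. From (5) and (19),

$$h_{k+1,k}\psi_k(y_{k+1}-y_k)=\sum_{j=1}^{q-1}\frac{h_{k-j,k}(y_k-y_{k-j})}{\psi_{k-1}\cdots\psi_{k-j}}\qquad(k\ge T).$$

For small $\eta$, each $|y_{k+1}-y_k|$ is therefore at most $\tau_1$ times the largest of the preceding $q-1$ differences. Summation gives (18) with $\ell=\lim y_k$ and $\tau=\tau_1^{1/(q-1)}$. $\square$

To $\lambda=x+iy$ we associate the real block $\begin{pmatrix}x&y\\-y&x\end{pmatrix}$. For real $v_1$, the component of $v_k$ in this block has $|p_k(\lambda)|$ times the norm of the component of $v_1$.

We call $s$ *attainable* if $\Phi_k\to a_sb_s$ for some problem of the following kind. The matrix is a direct sum with one block for each $\lambda_j(t)$, where $0\le j\le q$ and $t$ runs through a finite subset of $[0,s]$ containing $s$. The vector $v_1$ is real and has a nonzero component in every block.

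**Lemma 5.** *There are attainable values arbitrarily close to 1.*

*Proof.* For $s=0$ we have $\gamma_0=0$. Give the $n$ blocks components of equal norm. Then $v_1^HU^lv_1=0$ for $1\le l\le q$, so $v_k=U^{k-1}v_1$ and $\Phi_k=a_0b_0$ for $k\ge1$. Thus 0 is attainable.

It suffices to prove the following for all small $\delta$: if $s\le1-\delta$ is attainable, then so is some $s'\in(s+\delta/2,s+\delta)$.

*Step 1: the outer blocks.* Consider any problem of the above kind that satisfies (16) with small $\eta$, and suppose that the components of $v_k$ in the blocks with $t<s$ tend to zero. Let $m_j$ be the squared norm of the component of $v_k$ in the block $\lambda_j(s)$. By (16), $\|U^lv_k-v_{k+l}\|\le2l\eta$. Hence

$$\sum_jm_j=1+o(1),\qquad\sum_jm_j\cos l\theta_j=O(\eta)+o(1)\quad(1\le l\le q).$$

This square system is nonsingular because the numbers $\cos\theta_j$ are distinct. Without the error terms its solution is $m_j=1/n$. Therefore

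$$m_j\ge1/(2n)\qquad\text{for all } j\text{ and all large }k. \tag{20}$$

*Step 2: the choice of $s'$.* Take a problem that attains $s$. Lemma 2 applies to it with $\eta$ as small as we please. In particular $\|Uv_k\|\to1$, so the inner components tend to zero and (20) holds.

Apply Lemma 4 around each $\lambda_j(s)$, starting so late that $|\psi_k-\zeta_s|\le\delta/2$. If $\ell(\lambda_j(s))$ were zero, then $p_k(\lambda_j(s))=O(\tau^k(1+\delta)^k)\to0$, contradicting (20). So the zeros of each of these $n$ functions $\ell$ are isolated.

We can thus choose $s'\in(s+\delta/2,s+\delta)$ with $\ell(\lambda_j(s'))\ne0$ for every $j$. For all large $k$,

$$p_k\ne0,\qquad|p_{k+1}/p_k-\zeta_s|<\delta\qquad\text{at the points }\lambda_j(s'). \tag{21}$$

*Step 3: adding blocks.* Fix $T$ so large that (21) holds for $k>T-q$ and $\Phi_{T-1}>a_sb_s-\delta$. Append the blocks $\lambda_j(s')$ to the matrix, and give $v_1$ tiny nonzero components in them. Any finite number of steps depends continuously on these components. So we can arrange that the new problem satisfies $\Phi_{T-1}\ge a_{s'}b_{s'}-C\delta$ and, at each $\lambda_j(s')$,

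$$p_T\ne0,\qquad|p_{k+1}-\zeta_{s'}p_k|\le C\delta|p_T|\quad(T-q<k<T).$$

From here on, all notation refers to the new problem and to $E_{s'}$. Lemma 2 applies with $\eta=C\sqrt\delta$, and hence Lemma 4 applies around each $\lambda_j(s')$. By (18), $\ell(\lambda_j(s'))\ne0$. The sequence $p_k(\lambda_j(s'))$ is bounded because $\|v_k\|=1$. Therefore $P_k(\lambda_j(s'))$ is bounded too.

*Step 4: the old components die out.* Differentiation of (14) gives

$$\frac d{dt}\log|\zeta_{s'}(\lambda_j(t))|\Big|_{t=s'}=\frac{(a_1-a_0)b_{s'}\cos^2\theta_j+(b_1-b_0)a_{s'}\sin^2\theta_j}{b_{s'}^2\cos^2\theta_j+a_{s'}^2\sin^2\theta_j}>0 .$$

Apply Cauchy's estimate to $\log(\psi_k/\zeta_{s'})=O(\eta)$. We obtain constants $c_1,\delta_1>0$, independent of $\delta$ and $s'$, such that for small $\delta$

$$\frac d{dt}\log|\psi_k(\lambda_j(t))|\ge c_1\qquad(s'-\delta_1\le t\le s',\ k\ge T).$$

For $s'-\delta_1\le t<s'$ it follows that

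$$|P_k(\lambda_j(t))|\le e^{-c_1(s'-t)(k-T)}|P_k(\lambda_j(s'))|\to0,$$

and so $p_k(\lambda_j(t))\to0$ by (18). For $0\le t\le s'-\delta_1$, the pairs $(s',\lambda_j(t))$ form a compact set on which both roots of (14) lie inside the unit circle. Then (F) gives $p_k(\lambda_j(t))\to0$ for small $\delta$.

*Step 5: conclusion.* By Step 4, $(U^HU-I)v_k\to0$, and Step 1 applies to the new problem. Write $(v_k,Uv_k,\ldots,U^{2q}v_k)$ in an orthonormal eigenvector basis. Its rows for the new eigenvalues form a Vandermonde matrix with the $2q+2$ distinct nodes $z_j,\bar z_j$, with row factors bounded below by (20).

The smallest singular value is therefore at least $2\sigma$, where $\sigma>0$ depends only on $q$ and $\varphi$. By (16), that of $(v_k,\ldots,v_{k+2q})$ is at least $\sigma$ when $\delta$ is small. Lemma 3 now shows that $s'$ is attainable. $\square$

We can now prove the second main result.

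**Theorem 2.** *Let $q\ge2$, $\kappa>1$ and $\varepsilon>0$.*

1. *If $\kappa>\kappa_q$, there are a real normal matrix $A\in\mathcal A(\kappa,\varepsilon)$, a number $\theta>1$, and an open set of initial residuals containing real vectors, for which the process never terminates and, for all large $m$,*
$$\text{either } H_m \text{ is singular}\quad\text{or}\quad\|r^{(m)}\|\ge\theta^m\|r^{(0)}\| . \tag{22}$$
2. *If $\kappa\le\kappa_q$, the same holds with any prescribed $\theta\in(0,\rho_q(\kappa))$.*

*Proof.* Let $\varrho(s)$ be the larger modulus of the roots of (14) at $\lambda=0$.

If $\kappa>\kappa_q$, then (13) gives $0<\alpha<a_1$ for small $\varphi$. The origin is then interior to $E_1$, so $\varrho(1)<1$, and we choose $1<\theta<1/\varrho(1)$. If $\kappa\le\kappa_q$, then $\varrho(1)\to1/\rho_q(\kappa)$ as $\varphi,b_1\to0$, and we choose these parameters so that $\varrho(1)<1/\theta$.

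By Lemma 5, there is an attainable $s$ with $\varrho(s)<1/\theta$. Take a problem that attains it, and fix $\varrho$ with $\varrho(s)<\varrho<1/\theta$. For any $\eta>0$, some $T$ satisfies $\Phi_T>(1-\eta^2)a_sb_s$, and this inequality persists for all nearby initial residuals. For small $\eta$, Lemma 2 and (F) show that for these residuals the process never terminates and $p_k(0)=O(\varrho^k)$. Now (6) gives (22). $\square$

**Remarks.**

1. Let $\kappa<\kappa_q$, with $\kappa\ge\kappa_q/2$ if $q$ is even. Theorem 1 with $\kappa'\downarrow\kappa$ and Theorem 2 together show that the worst asymptotic convergence factor on the normal matrices of $\mathcal A(\kappa,\varepsilon)$ tends to exactly $\rho_q(\kappa)$ as $\varepsilon\to0$. This is strictly worse than the conjugate gradient factor.
2. Theorem 2 shows that IOM(q) need not end within $N$ steps. The growth is not caused by running past step $N$, however. We may append any number of distinct eigenvalues in $E_s\cap[1,\kappa]$ with tiny total weight. The proof is unaffected, (22) holds from a step that does not depend on their number, and $v_1,\ldots,v_N$ are linearly independent.

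## 5 Nonnormal matrices

Without normality, $\Phi_k$ can become negative and (11) can fail. We show that this really happens. The idea is to insert a steepest descent sequence into the basis in reverse order.

**Theorem 3.** *Let $q\ge7$ and $\varepsilon>0$. There are a real matrix $A\in\mathcal A(50,\varepsilon)$, a real $r^{(0)}$ and a step $m$ such that $v_1,\ldots,v_m$ are linearly independent, $h_{m+1,m}>0$, and $H_m$ is singular. There are also problems in this class for which $x^{(m)}$ exists and $\|r^{(m)}\|/\|r^{(0)}\|$ is arbitrarily large.*

*Proof.* Let $\omega>0$ be small. Call a real operator *admissible* if it is within $O(\omega)$ of a symmetric operator of norm at most 1. All constants in $O(\omega)$ are absolute.

*Step 1: a sequence that approaches an eigenvector.* Regard $X=\mathbb C^2$ as a real space of dimension four. For $0<\delta\le\omega$, put

$$\langle x,y\rangle=\operatorname{Re}\,x^H\begin{pmatrix}1&-i\omega\\ i\omega&1\end{pmatrix}y,\qquad B=e^{i\delta}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

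The operator $B$ is admissible and has no real eigenvalue. Consider the iteration

$$x_{j+1}=(B-\alpha_j)x_j,\qquad\alpha_j=\langle x_j,Bx_j\rangle/\langle x_j,x_j\rangle ,$$

in which $x_{j+1}\perp x_j$. If $\xi_j$ is the second coordinate of $x_j$ divided by the first, then

$$\alpha_j=\frac{(1-|\xi_j|^2)\cos\delta-2\omega\sin\delta\operatorname{Re}\xi_j}{1+|\xi_j|^2+2\omega\operatorname{Im}\xi_j},\qquad\xi_{j+1}=-\xi_j\frac{e^{i\delta}+\alpha_j}{e^{i\delta}-\alpha_j}.$$

For $\delta=0$, the vectors $x_j,x_{j+1}$ span an invariant plane on which $B$ has trace zero, so $\alpha_j+\alpha_{j+1}=0$. Hence, near any compact part of the positive real axis,

$$\xi_{j+2}=\xi_j\Big(1+\frac{2(\alpha_j+\alpha_{j+1})}{1-\alpha_j^2}\Big)+O(\delta^2)=\xi_j+\delta f(\xi_j)+O(\delta^2)$$

with a smooth function $f$. For $\xi_j=\tan(\vartheta/2)$ with $0<\vartheta<\pi$, expansion up to $O(\delta^2)$ gives

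$$\alpha_j=\cos\vartheta-\omega\delta\sin\vartheta,\qquad\xi_{j+1}=-\frac1{\xi_j}\Big(1-\frac{2\omega\delta}{\sin\vartheta}-\frac{2i\delta\cos\vartheta}{\sin^2\vartheta}\Big),$$

$$\alpha_{j+1}=-\cos\vartheta+\omega\delta\Big(3\sin\vartheta+\frac{2\cos^2\vartheta}{\sin\vartheta}\Big).$$

Thus $\alpha_j+\alpha_{j+1}=2\omega\delta/\sin\vartheta$ to this order, and $f(\xi)=4\omega\xi/\sin^3\vartheta>0$ on the positive axis.

Start at the positive $\xi_0$ with $\cos\vartheta=-4/15$. The solution of $\dot\xi=f(\xi)$ stays real and reaches, in finite time, the point with $\vartheta$ near $\pi$ and $\sin\vartheta=\omega^3/2$. The even iterates form a consistent one-step method for this equation, so they follow the solution as $\delta\to0$.

At a real $\xi_j$ and $\delta=0$ we have $\|x_{j+1}\|=\sin\vartheta\,\|x_j\|$. Therefore, for small $\delta$ and after rescaling $x_0$, there is $T\ge2$ with

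$$\|x_T\|=1,\qquad\|x_{T+1}\|,\ \|x_{T+2}\|,\ \|x_{T+3}\|=O(\omega^3). \tag{23}$$

*Step 2: three final vectors.* The matrix

$$J=\frac13\begin{pmatrix}0&2&1&2\\2&-1&2&0\\1&2&0&-2\\2&0&-2&1\end{pmatrix}$$

is a symmetric involution with trace zero. Its Rayleigh quotient at $e_3+2e_4$ is $-4/15$. So in the limit $\omega=\delta=0$ there is an orthonormal basis $e_1,\ldots,e_4$ of $X$ in which $B=J$ and $x_0$ is parallel to $e_3+2e_4$.

Obtain $y_1$ by orthonormalizing $e_1$ against $x_0$. Obtain $y_2$ by orthonormalizing $By_1$ against $x_0,y_1$, and $y_3$ by orthonormalizing $By_2$ against $y_1,y_2$ only. Then $y_i\to e_i$ as $\omega\to0$. Let $F$ be the upper Hessenberg part of $(\langle y_i,By_j\rangle)$. We have

$$3F\to\begin{pmatrix}0&2&1\\2&-1&2\\0&2&0\end{pmatrix},\qquad\det(3F+tI)\to t^3-t^2-8t+4 .$$

The limit is negative at $t=25/8$. Hence, for small $\omega$,

$$\det\big(F+\tfrac{25}{24}I\big)<0 . \tag{24}$$

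Moreover, the distance of $By_3$ from $\operatorname{span}(y_1,y_2,y_3)$ tends to $2/3$.

*Step 3: ending the sequence.* Adjoin to $X$ orthonormal vectors $f_0,f_1,f_2$ orthogonal to $X$, and put

$$\begin{aligned}
a_0&=x_T+f_0,& b_0&=x_T-f_0,\\
a_1&=2x_{T+1}+\omega f_1,& b_1&=-\omega f_1,\\
a_2&=\omega^2f_2+2\langle x_T,x_{T+2}\rangle f_0,\qquad& b_2&=2x_{T+2}-a_2 .
\end{aligned}$$

Extend $B$ to an operator $A_0$ by

$$(A_0-\alpha_T)b_0=b_1,\qquad(A_0-\alpha_{T+1})b_1=b_2,\qquad(A_0-\alpha_{T+2})b_2=0 .$$

Since $a_i+b_i=2x_{T+i}$, we also have

$$(A_0-\alpha_T)a_0=a_1,\qquad(A_0-\alpha_{T+1})a_1=a_2,\qquad(A_0-\alpha_{T+2})a_2=2x_{T+3}\in X .$$

These relations and (23) give $(A_0-\alpha_{T+i})f_i=O(\omega)$ for $i=0,1,2$. So $A_0$ is admissible.

*Step 4: the order of the vectors.* Let $Y$ be an orthonormal basis of $X$ in which $B$ is upper Hessenberg with nonnegative subdiagonal. With $d=q-1$, assign positions as follows.

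| vector | position |
|---|---|
| the four vectors of $Y$ | $-4d,\ldots,-4d+3$ |
| $a_2,\ a_1,\ a_0$ | $-3d,\ -2d,\ -d$ |
| $b_2,\ b_1,\ b_0$ | $-d-4,\ -4,\ -2$ |
| $x_{T-1},x_{T-2},\ldots,x_0$ | $0,\ d,\ldots,(T-1)d$ |
| $y_1,\ y_2,\ y_3$ | $Td,\ Td+1,\ Td+2$ |

Since $q\ge7$, two of these vectors are at distance at most $q$ only if they lie together in one of the sets

$$Y\cup\{a_2\},\quad\{a_2,a_1\},\quad\{a_1,b_2,a_0\},\quad\{b_2,b_1\},\quad\{a_0,b_1,b_0,x_{T-1}\},$$

$$\{x_{j+1},x_j\},\quad\{x_0,y_1,y_2\},\quad\{y_1,y_2,y_3\}.$$

Each of these sets is orthogonal by construction. Fill the unused intermediate positions with further orthonormal vectors, orthogonal to everything else, and let $A_0$ vanish on them. Normalize all vectors and number them $u_1,\ldots,u_m$.

Any $q+1$ consecutive $u_k$ are orthonormal. Put $h^0_{jk}=\langle u_j,A_0u_k\rangle$ for $k-q+1\le j\le k+1$, and $h^0_{jk}=0$ otherwise. The relations above, together with $x_T=(a_0+b_0)/2$, give

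$$A_0u_k=\sum_jh^0_{jk}u_j,\qquad h^0_{k+1,k}\ge0\qquad(k<m). \tag{25}$$

The $m\times m$ matrix $H^0=(h^0_{jk})$ is block upper triangular. Its diagonal blocks are the matrix of $B$, numbers $\alpha_j$, zeros, and $F$. By (24),

$$\det\big(H^0+\tfrac{25}{24}I\big)<0 . \tag{26}$$

*Step 5: making the vectors independent.* Let $H^1$ be $H^0$ with its last column replaced by zero. Its eigenvalues are zeros, numbers $\alpha_j$, and the eigenvalues of $B$ and of the compression of $B$ to $\operatorname{span}(y_1,y_2)$. All of them lie within $O(\omega)$ of $[-1,1]$. A scaled real Jordan form therefore gives an admissible matrix $A_1$ and a nonsingular $U'=(u_1',\ldots,u_m')$ with $A_1U'=U'H^1$.

For $\eta>0$, the vectors $v_k=u_k\oplus\eta u_k'$ are linearly independent and satisfy (25) with $A_0\oplus A_1$ in place of $A_0$. Equip the direct sum with the form

$$[x\oplus x',y\oplus y']=\langle x,y\rangle+\langle x',y'\rangle+\eta\langle x,Ly'\rangle+\eta\langle y,Lx'\rangle .$$

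Here the linear map $L$ is defined by choosing $Lu_k'\in\operatorname{span}(u_{k-q},\ldots,u_k)$, for $k=1,\ldots,m$ in turn, so that

$$\langle u_i',u_k'\rangle+\langle u_i,Lu_k'\rangle+\langle u_k,Lu_i'\rangle=0\qquad(k-q\le i\le k).$$

This is possible because these $u_i$ are orthonormal, and $L$ does not depend on $\eta$. For small $\eta$ the form is an inner product in which $A_0\oplus A_1$ is still admissible. In this inner product, any $q+1$ consecutive $v_k$ are exactly orthonormal.

*Step 6: linking the vectors.* By independence, there is an operator $Z$ with $Zv_k=v_{k+1}$ for $k<m$ and $Zv_m=0$. For small $\tau>0$, the operator $\hat A=A_0\oplus A_1+\tau Z$ is admissible. It satisfies (25) for the vectors $v_k$, with every subdiagonal coefficient increased by $\tau$ and hence positive.

Algorithm 1, applied to $\hat A$ and $v_1$ in an orthonormal basis for $[\cdot,\cdot]$, therefore produces exactly $v_1,\ldots,v_m$. If first $\eta$ and then $\tau$ is chosen small, $H_m$ is close to $H^0$, and $h_{m+1,m}>0$ by Step 2. By (26), $H_m$ has a real eigenvalue $\lambda_*<-25/24$.

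The symmetric part of $\hat A-\lambda_*I$ has smallest eigenvalue at least $1/24-O(\omega)$ and condition number at most $49+O(\omega)$. Dividing by that eigenvalue gives, for small $\omega$, a matrix in $\mathcal A(50,\varepsilon)$ whose $H_m$ is singular. If we use a shift close to $\lambda_*$ instead, (6) shows that the residual is arbitrarily large. $\square$

Since $\kappa_q<50$ for $q\le10$, Theorems 2 and 3 have the following consequence.

**Corollary 1.** *For no $q\ge2$ and no $\varepsilon>0$ is there a constant $C$ such that all iterates of IOM(q) exist and satisfy $\|r^{(m)}\|\le C\|r^{(0)}\|$ throughout $\mathcal A(50,\varepsilon)$.*

Since $\kappa_q>50$ for $q\ge11$, normality cannot be dropped from Theorem 1 for these $q$.

## 6 Choice of q

The rule proposed in [9] is meant for a cycle of given length $m$. It keeps $m-q$ of order $1/\|A-A^H\|$, so $q$ grows with $m$. For normal matrices with sufficiently small unsymmetry, Theorems 1 and 2 give a rule that does not involve $m$: choose $q$ so that $\kappa_q>\kappa$. Some values of (2) are listed in Table 1.

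| $q$ | 2 | 3 | 4 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|
| $\kappa_q$ | 4 | 5.83 | 10.47 | 13.93 | 49.37 | 179.06 | 389.81 |

Table 1: *The threshold for the condition number of the Hermitian part*

The least such $q$ is $\frac\pi2\sqrt\kappa+O(1)$. Making $\|A-A^H\|$ smaller does not lower it.

The theorems also show what a longer recurrence gains. Let $q$ be odd, and let $\kappa\to\infty$ with $q+1\sim t\,\frac\pi2\sqrt\kappa$ for a fixed $t>1$. Then (7) gives

$$-\log\rho_q(\kappa)\sim\frac2{\sqrt\kappa}\sqrt{1-t^{-2}} ,$$

while the conjugate gradient rate is $2/\sqrt\kappa$. In the limit of small unsymmetry, twice the minimal length thus secures about 87 percent of that rate.

## 7 Conclusions and remarks

Closeness to a Hermitian positive definite matrix does not by itself make IOM(q) converge. For normal matrices, and for all matrices when $q=2$, it does so when the condition number is below $\kappa_q$ and fails to do so above $\kappa_q$. For general matrices of condition number 50, no $q$ gives a residual bound valid at every step.

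The negative results are worst-case statements about long unrestarted runs. In our examples the residual first becomes very small, so a run with a fixed tolerance may stop before the failure appears. Also, Theorem 3 produces a failure at one step, and it does not assert divergence of the later iterates.

Two problems remain open. One is the exact threshold for nonnormal matrices when $q\ge3$; our results show only that it is at most $\min(\kappa_q,50)$. The other is how soon the divergence in Theorem 2 can set in, as a function of $\varepsilon$, $\kappa$ and $q$.
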